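# Estimating the Worst-case Utility in Adaptive Submodular Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A worst-case guarantee is most useful when its size is known in advance. For a worst-case submodular utility, Tang (2022) proved that a greedy policy selecting $k$ of $n$ items secures a $1-1/\mathrm e$ fraction of the optimal worst-case utility. We ask how accurately that utility can be estimated before any item is selected. Estimating it turns out to be much harder than attaining it, and the difficulty depends sharply on the number $q$ of states per item. With polynomially many value queries, the best estimation ratio is $\Theta(1+k/\log n)$ for every fixed $q\ge3$. For $q=2$, a new randomized algorithm achieves $(2+o(1))\sqrt k$, which is optimal up to a factor $O(\sqrt{\log n})$. If the utility is pointwise submodular and states can be combined freely, the threshold is exactly $q/(1-\mathrm e^{-q})$: every larger ratio is achievable in polynomial time, and every smaller one needs exponentially many queries. We also discuss stochastic maximum coverage and pool-based active learning.

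## 1. Introduction

In adaptive submodular maximization (Golovin and Krause 2011), a policy selects items one at a time and learns the state of each selected item. Tang (2022) introduced *worst-case submodular* functions for settings in which a policy is judged by its least favorable realization. Under a cardinality constraint, his greedy policy obtains at least $(1-1/\mathrm e)\,\mathrm{OPT}$ in every realization, where $\mathrm{OPT}$ is the optimal worst-case utility.

This theorem does not say how large the guaranteed utility is. A planner who must promise a level of coverage, or compare two pools of items, needs that number. Expected utility can be estimated by simulation. Worst-case utility is a minimum over exponentially many realizations, and a simulation may never meet a bad one. We therefore ask:

*Can the optimal worst-case utility be estimated as accurately as it can be attained?*

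With deterministic states the answer is yes, since one can evaluate the greedy set. We show that it is no as soon as items have two states, which leads to a second question:

*What is the best possible accuracy, and which features of an instance determine it?*

The table gives our answers for fixed $q$ and polynomially many queries. *Product instances* are those of Proposition 2 of Tang (2022). They include stochastic submodular maximization with independent items. The greedy policy is a $(1-1/\mathrm e)$-approximation in every row.

| Instances | Best estimation ratio | Source |
|---|---|---|
| $q=1$ | $\mathrm e/(\mathrm e-1)$ | Nemhauser and Wolsey (1978) |
| $q=2$ | $O(\sqrt k)$ and $\Omega(\sqrt{k/\log n})$ | Theorems 2, 3 |
| $q=2$ and $k=n$ | $\Theta(\sqrt{k/\log k})$ | Theorems 2, 3 |
| $q\ge3$ | $\Theta(1+k/\log n)$ | Theorems 1, 3 |
| product instances | threshold $q/(1-\mathrm e^{-q})$ | Theorems 4, 5 |

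The same bounds hold, up to a factor $\mathrm e/(\mathrm e-1)$, for estimating the worst-case utility of the greedy policy itself. Our estimators also return a witness. From it one can construct, for any given policy, a run whose utility is at most the estimate.

## 2. Related Works

Worst-case adaptive problems were studied by Guillory and Bilmes (2010), Golovin and Krause (2011), Cuong and Xu (2016), Tang (2022), and Yuan and Tang (2022). These works design policies, and the need to evaluate a policy arises in two of them. Cuong and Xu note that choosing the better of two policies would require estimating their worst-case utilities, and they split the budget instead. The budgeted policy of Yuan and Tang is defined through such a comparison. For general worst-case submodular functions, we know of no earlier estimate better than the factor $k$ supplied by the best single item. We also know of no earlier lower bound that grows with $k$.

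Feige and Jozeph (2015) study problems in which estimating the optimum is easier than finding a good solution. Our separation goes the other way. Mualem et al. (2024) study submodular minimax problems in which each player chooses a set once, whereas our game has $k$ rounds.

Several of our tools have precedents.

- The upper bound on $\mathrm{OPT}$ in Lemma 1 is implicit in Tang's analysis.
- Sampling inversely to cost goes back to Pitt (1985) for vertex cover. Koufogiannakis and Young (2013) and Iwata and Nagano (2009) give factor-$q$ algorithms for covering with submodular costs when each constraint has $q$ options. This corresponds to product instances with $k=n$, where there is no selection to make.
- Goel et al. (2009) and Iwata and Nagano (2009) prove an oracle lower bound of $2$ for submodular vertex cover.
- Our lower bounds hide a random object, as in Nemhauser and Wolsey (1978), Svitkina and Fleischer (2011), and Vondrák (2013). Svitkina and Fleischer obtain thresholds of order $\sqrt{n/\log n}$ for several non-adaptive minimization problems.

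The main new ingredients are the two-state algorithm and a coupling between a long random simulation and an optimal adversary. The coupling, together with a matching construction, gives a constant strictly below the product $q\cdot\mathrm e/(\mathrm e-1)$ of the two classical factors when $q\ge2$.

## 3. Preliminaries

We write $[m]=\{1,\dots,m\}$.

### 3.1. Items and States

Let $E$ be a set of $n$ items and $O$ a set of $q$ states. A *realization* is a map $\phi:E\to O$, and $U^+$ is the set of realizations with positive probability. We view a *partial realization* $\psi$ as a set of item–state pairs with distinct items, and denote its set of items by $\mathrm{dom}(\psi)$. It is *possible* if $\psi\subseteq\phi$ for some $\phi\in U^+$. For $e\notin\mathrm{dom}(\psi)$, write $\psi+(e,o)=\psi\cup\{(e,o)\}$, and let $O(e,\psi)$ be the set of states $o$ for which this extension is possible.

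### 3.2. Policy and Worst-case Submodularity

The utility $f(S,\phi)\ge0$ is assumed to satisfy *minimal dependency*: it depends only on the restriction of $\phi$ to $S$. We may thus write $f(\psi)$ for possible $\psi$. We assume $f(\emptyset)=0$, since a positive constant can be subtracted and then added back to an estimate. Define

$$
f_{wc}(e\mid\psi)=\min_{o\in O(e,\psi)}f(\psi+(e,o))-f(\psi),
\qquad
\lambda(\psi)=\max_{e\in E}f_{wc}(e\mid\psi),
$$

with $f_{wc}(e\mid\psi)=0$ for $e\in\mathrm{dom}(\psi)$. A state attaining the minimum is a *worst state* of $e$ at $\psi$.

**Definition 1** (Tang 2022). The utility is *worst-case monotone* if $f_{wc}(e\mid\psi)\ge0$ for every item $e$ and possible $\psi$. It is *worst-case submodular* if $f_{wc}(e\mid\psi)\ge f_{wc}(e\mid\psi')$ for all possible $\psi\subseteq\psi'$ and all $e\notin\mathrm{dom}(\psi')$.

Every *instance* in this paper has both properties. Hence $f$ is nondecreasing and $\lambda$ is nonincreasing under inclusion.

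**Definition 2.** A *product instance* has $U^+=\prod_{e\in E}O_e$ for some sets $O_e\subseteq O$, and $f(\cdot,\phi)$ is monotone and submodular for each $\phi\in U^+$.

Definition 2 implies Definition 1 (Tang 2022, Proposition 2).

A *policy* $\pi$ is a deterministic decision tree that selects at most $k$ items, where $1\le k\le n$. Let $E(\pi,\phi)$ be the set it selects under $\phi$, and put

$$
f_{wc}(\pi)=\min_{\phi\in U^+}f(E(\pi,\phi),\phi),
\qquad
\mathrm{OPT}=\max_\pi f_{wc}(\pi).
$$

After observing $\psi$, the greedy policy $\pi^g$ selects a new item that maximizes $f_{wc}(e\mid\psi)$.

### 3.3. Problem Formulation

A *query* names a partial realization $\psi$ of any size. The oracle returns $f(\psi)$ or reports that $\psi$ is impossible. Executing $\pi^g$ takes $O(nqk)$ queries.

**Definition 3.** A *$\gamma$-estimator* is a randomized algorithm whose output $v$ satisfies $\mathrm{OPT}\le v\le\gamma\,\mathrm{OPT}$ with probability at least $2/3$ on every instance.

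### 3.4. Three Basic Lemmas

Each of our estimators searches for a possible $\psi$ with a small value of

$$
B(\psi)=f(\psi)+k\lambda(\psi).
$$

Computing $B(\psi)$ takes $O(nq)$ queries.

**Lemma 1.** *For every possible $\psi$, $\mathrm{OPT}\le B(\psi)$.*

*Proof.* Run any policy while maintaining a possible $\chi$, initially $\psi$. If the policy selects an item of $\mathrm{dom}(\chi)$, answer with its state in $\chi$. Otherwise answer with a worst state at $\chi$, and add that pair to $\chi$. Each addition raises $f(\chi)$ by at most $\lambda(\psi)$. Any $\phi\in U^+$ containing the final $\chi$ produces this run, whose utility is at most $f(\chi)\le B(\psi)$. $\Box$

The next lemma describes an optimal adversary. It is used only in the analysis.

**Lemma 2.** *There is a family of possible partial realizations, called* low*, with these properties:*

1. *$\emptyset$ is low.*
2. *Every low $\omega$ has $f(\omega)\le\mathrm{OPT}$.*
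3. *If $\omega$ is low, $|\omega|<k$ and $e\notin\mathrm{dom}(\omega)$, then there is a state $\sigma(e,\omega)$ such that $\omega+(e,\sigma(e,\omega))$ is low.*

*Proof.* For possible $\omega$, set $V(\omega)=f(\omega)$ if $|\omega|=k$, and

$$
V(\omega)=\max_{e\notin\mathrm{dom}(\omega)}\ \min_{o\in O(e,\omega)}V(\omega+(e,o))
\quad\text{if }|\omega|<k. \tag{1}
$$

By monotonicity, $V\ge f$ and stopping early never helps. Backward induction gives $V(\emptyset)=\mathrm{OPT}$. Call $\omega$ low if $|\omega|\le k$ and $V(\omega)\le\mathrm{OPT}$. All three properties follow. $\Box$

**Lemma 3.** *Let $I_0$ be a fixed instance and $I$ a random instance. Suppose each fixed query has different answers in $I_0$ and $I$ with probability at most $\eta$. For an algorithm making at most $Q$ queries, the probability of any event about its output differs by at most $Q\eta$ between $I_0$ and $I$.*

*Proof.* Fix the algorithm's random bits. Its run on $I$ is the same as its run on $I_0$ unless one of the queries in the latter run has a different answer. Apply the union bound and average over the bits. $\Box$

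## 4. Estimation for Worst-case Submodular Functions

We begin with a simple estimator for any $q\ge2$. Section 4.2 shows that it is optimal up to constants when $q\ge3$.

> **Algorithm 1: Truncated Enumeration**, with parameter $m\in[k]$
>
> 1. List the nodes $\psi$ of the decision tree of $\pi^g$ at depths $0,\dots,m-1$.
> 2. Return the smallest $B(\psi)$.

**Theorem 1.** *Algorithm 1 is a deterministic $(1+k/m)$-estimator that makes $O(nq^m)$ queries.*

*Proof.* At most $2q^{m-1}$ nodes are listed, and the output is at least $\mathrm{OPT}$ by Lemma 1. Answer the first $m$ selections of $\pi^g$ according to $\sigma$. This gives low nodes $\psi_0,\dots,\psi_m$ with

$$
\mathrm{OPT}\ge f(\psi_m)\ge\sum_{t=0}^{m-1}\lambda(\psi_t)\ge m\lambda(\psi_{m-1}).
$$

Hence $B(\psi_{m-1})\le(1+k/m)\,\mathrm{OPT}$. $\Box$

For fixed $q$, this gives ratio $O(1+k/\log n)$ in polynomial time.

### 4.1. Improved Results for Two States

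Let $O=\{0,1\}$. Suppose we run the greedy rule, answer each item with a worst state, and reach a utility far above $\mathrm{OPT}$. An optimal adversary cannot afford to repeat many of these answers. With only two states, knowing an answer it avoids tells us the answer it gives. Algorithm 2 therefore discards the run and keeps one random item from it, in the *opposite* state.

> **Algorithm 2: Probe and Flip**, with an integer parameter $1\le r<k$
>
> Start with $\psi=\emptyset$ and perform $r$ rounds of the following steps.
>
> 1. Set $\chi_0=\psi$ and $J=0$.
> 2. While $k\lambda(\chi_J)>f(\chi_J)$:
>    - increase $J$ by one, and set $d_J=\lambda(\chi_{J-1})$;
>    - let $e_J$ attain this maximum, and let $a_J$ be a worst state of $e_J$ at $\chi_{J-1}$;
>    - set $\chi_J=\chi_{J-1}+(e_J,a_J)$.
> 3. Record $B(\chi_0),\dots,B(\chi_J)$. If $J=0$, stop.
> 4. Draw $j\in[J]$ with probability proportional to $d_j$.
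> 5. If $\psi+(e_j,1-a_j)$ is impossible, stop. Otherwise make it the new $\psi$.
>
> Return the smallest recorded value.

**Theorem 2.** *Let $q=2$, and suppose $r^2\le k$ or $n=k$. Algorithm 2 makes $O(nkr)$ queries, and its output is always at least $\mathrm{OPT}$. With probability at least $(1-r/k)^{r-1}$, the output is at most $(2k/r)\,\mathrm{OPT}$.*

*Proof.* The $d_j$ are nonincreasing, so $f(\chi_k)\ge k\lambda(\chi_k)$ if Step 2 reaches $\chi_k$. Hence $J\le k$, which gives the query bound. Lemma 1 gives the lower bound on the output. If $\mathrm{OPT}=0$, then $\lambda(\emptyset)=0$ and the output is $0$.

Otherwise let $\tau=\mathrm{OPT}/r$. Call a round *good* if it records a value at most $2k\tau$. The loop condition gives $B(\chi_{j-1})<2kd_j$ for $j\in[J]$, and $B(\chi_J)\le2f(\chi_J)$. In a round that is not good, therefore,

$$
d_j>\tau\ \text{ for all }j\in[J],
\qquad
f(\psi)+\sum_{j\in[J]}d_j=f(\chi_J)>k\tau. \tag{2}
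$$

Consider the following statement about $\psi$ after $i-1$ completed rounds.

> $P_i$: Some low $\omega\supseteq\psi$ has $|\omega|\le(i-1)r$. Moreover, $f(\psi)\ge(i-1)\tau$, strictly if $i>1$.

Statement $P_1$ holds. Statement $P_{r+1}$ cannot hold, since it would give $f(\omega)\ge f(\psi)>\mathrm{OPT}$.

*Claim.* Suppose $P_i$ holds and round $i\le r$ is not good. Then, with probability at least $1-r/k$, the round is completed and $P_{i+1}$ holds.

The claim forces round $r$ to be good whenever $P_r$ holds. By backward induction on $i$, some round is then good with probability at least $(1-r/k)^{r-1}$. It remains to prove the claim.

Since $f(\psi)\le r\tau<k\tau$, (2) gives $J\ge1$. For any low $\omega\supseteq\psi$, let

$$
A(\omega)=\{j\in[J]:(e_j,a_j)\in\omega\}.
$$

Add the pairs indexed by $A(\omega)$ to $\psi$ in increasing order of $j$. Pair $j$ is added to a subset of $\chi_{j-1}$, so by worst-case submodularity it gains at least $d_j$. The resulting set lies in $\omega$. Thus

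$$
\sum_{j\in A(\omega)}d_j\le f(\omega)-f(\psi)\le r\tau-f(\psi). \tag{3}
$$

By (2) and (3), $|A(\omega)|\le r-1$.

Take $\omega$ from $P_i$. As long as there is a $j$ such that $e_j\notin\mathrm{dom}(\omega)$ and $\omega+(e_j,a_j)$ is low, add that pair to $\omega$. Each addition enlarges $A(\omega)$, so at the end $|\omega|\le ir-1$. This construction does not depend on the draw in Step 4.

Now let $j\notin A(\omega)$. We show that $\omega\cup\{(e_j,1-a_j)\}$ is low.

- If $e_j\in\mathrm{dom}(\omega)$, its state in $\omega$ is already $1-a_j$.
- Otherwise $|\omega|<k$. This follows from $ir-1<r^2\le k$, or, when $n=k$, from the fact that $\omega$ omits an item. By Lemma 2, some state of $e_j$ gives a low extension. That state is not $a_j$, because the enlargement has stopped. So it is $1-a_j$.

This low set has at most $ir$ pairs and contains $\psi+(e_j,1-a_j)$, which is therefore possible. Moreover,

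$$
f(\psi+(e_j,1-a_j))\ge f(\psi)+f_{wc}(e_j\mid\psi)\ge f(\psi)+d_j>i\tau.
$$

Hence $P_{i+1}$ holds whenever the drawn index lies outside $A(\omega)$. By (2) and (3), it lies inside with probability at most

$$
\frac{r\tau-f(\psi)}{k\tau-f(\psi)}\le\frac rk. \qquad\Box
$$

For $k\ge2$ and $r=\lfloor\sqrt k\rfloor$, the success probability is at least $1/\mathrm e$. The best of three runs is thus a $(2k/\lfloor\sqrt k\rfloor)$-estimator with $O(nk^{3/2})$ queries.

If $n=k$ and $r\le k/2$, the success probability is at least $4^{-r^2/k}$. For large $k$ we may take $r=\lfloor\sqrt{k\ln k}\rfloor$, and polynomially many runs give ratio $O(\sqrt{k/\log k})$.

### 4.2. Hardness of Estimation

Recall that $f$ is *adaptive submodular* under a prior if the conditional expected marginal utility of each item does not increase as the partial realization grows.

**Theorem 3.** *Let $1\le m\le k\le n$.*

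*(a) For $q\ge3$, every estimator with ratio less than $k/m$ needs at least $(q-1)^m/3$ queries.*

*(b) For $q=2$, every estimator with ratio less than $k/(2m)$ needs at least $\mathrm e^{m^2/k}/3$ queries.*

*Both bounds remain true under either one of the following promises:*

*(i) Each $f(\cdot,\phi)$ is monotone and submodular, and $f$ is adaptive submodular under every prior with support $U^+$.*

*(ii) $U^+$ is a product set.*

*Proof.* It suffices to treat $n=k$. Further items can be given a single possible state and no effect on $f$. Let $O=\{0,\dots,q-1\}$, and call $\psi$ *sparse* if fewer than $m$ of its states are nonzero. Choose a hidden realization $z$ and a number $c$ as follows.

- In case (a), $z$ is uniform in $\{1,\dots,q-1\}^E$, and $c=m$.
- In case (b), sample $m$ items uniformly with replacement. Let $z$ be $0$ on these items and $1$ elsewhere, and let $c=2m$.

We may assume $c<k$, since otherwise the statement is vacuous. Every sparse $\psi\subseteq z$ has $|\psi|<c$. A fixed non-sparse $\psi$ is contained in $z$ with probability at most $\eta$, where

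$$
\eta=(q-1)^{-m}\ \text{ in (a)},
\qquad
\eta=(1-m/k)^m\le\mathrm e^{-m^2/k}\ \text{ in (b)}.
$$

*Promise (i).* In $I_0$, the support consists of the sparse realizations, and $f(\psi)=|\psi|$. The instance $I_z$ adds $z$ to the support, with $f(\psi)=\min\{|\psi|,c\}$ for $\psi\subseteq z$. The two formulas agree on sparse subsets of $z$, so minimal dependency holds. Each $f(\cdot,\phi)$ is monotone and submodular.

In $I_z$, every possible one-item extension of $\psi$ has the same gain. This gain is $0$ if $\psi\subseteq z$ and $|\psi|\ge c$, and it is $1$ otherwise. In the first case $\psi$ is not sparse, so its possible supersets also fall in the first case. The gain is thus nonnegative and nonincreasing in $\psi$. This proves Definition 1 and adaptive submodularity under every prior. In $I_0$ all gains are $1$, so the same properties hold.

*Promise (ii).* In both instances, enlarge the support to $O^E$, and give value $k$ to every formerly impossible partial realization. At such a partial realization all gains are $0$. At a formerly possible $\psi$, a newly allowed state gains $k-f(\psi)\ge1$, so the worst-case marginals are unchanged. The formerly impossible partial realizations are closed under supersets, so Definition 1 still holds.

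Under either promise, $\mathrm{OPT}=k$ in $I_0$ and $\mathrm{OPT}\le c$ in $I_z$. The two oracles differ only on non-sparse subsets of $z$. For an estimator with ratio less than $k/c$, the event $v\ge k$ has probability at least $2/3$ on $I_0$ and at most $1/3$ on $I_z$. Lemma 3 gives $Q\eta\ge1/3$. $\Box$

For polynomial $Q$, the ratio is therefore $\Omega(k/\log n)$ when $q\ge3$ and $\Omega(\sqrt{k/\log n})$ when $q=2$. Promise (i) includes every hypothesis that Tang (2022) uses for robust maximization.

The proof also shows that any set of fewer than $1/\eta$ answers from $I_0$ is consistent with some $I_z$. A large worst-case guarantee thus need not have a short certificate, even when the queries are chosen with full knowledge of the instance.

## 5. Estimation for Product Instances

By Theorem 3, neither condition in Definition 2 gives a constant ratio by itself. We now show that together they give the threshold

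$$
c_q=\frac{q}{1-\mathrm e^{-q}}.
$$

For example, $c_1\approx1.582$, $c_2\approx2.313$ and $c_3\approx3.157$.

### 5.1. An Optimal Estimator

Algorithm 3 runs the greedy rule against random answers. It continues past the budget $k$, because only some of these answers agree with an optimal adversary.

> **Algorithm 3: Extended Random Simulation**
>
> 1. Set $\psi_0=\emptyset$ and $t=0$.
> 2. While $\lambda(\psi_t)>0$:
>    - increase $t$ by one, and choose $e_t$ maximizing $f_{wc}(e\mid\psi_{t-1})$;
>    - draw $o_t\in O_{e_t}$, giving state $o$ probability proportional to $1/\big(f(\psi_{t-1}+(e_t,o))-f(\psi_{t-1})\big)$;
>    - set $\psi_t=\psi_{t-1}+(e_t,o_t)$.
> 3. Return $Y=\min_tB(\psi_t)$.

The denominators are at least $\lambda(\psi_{t-1})>0$. The loop ends after $T\le n$ steps, so a run makes $O(n^2q)$ queries.

**Theorem 4.** *On a product instance, $Y\ge\mathrm{OPT}$ always, and*

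$$
\mathbb E[Y]\le\gamma_{q,k}\,\mathrm{OPT},
\qquad\text{where}\quad
\gamma_{q,k}=\frac{q}{1-\left(\frac{k-1}{k+q-1}\right)^k}.
$$

*Consequently, for fixed $q$ and $\epsilon>0$, product instances have a polynomial-time $(c_q+\epsilon)$-estimator.*

*Proof.* Lemma 1 gives $Y\ge\mathrm{OPT}$. Alongside the run we maintain a low $\omega\subseteq\psi_t$, initially empty. While $|\omega|<k$, call step $t$ a *match* if $o_t=\sigma(e_t,\omega)$, and in that case add $(e_t,o_t)$ to $\omega$. Since the support is a product, $\sigma(e_t,\omega)$ is always among the states that can be drawn.

Let $D_t=f(\psi_t)-f(\psi_{t-1})$. For $j\in[k]$, let $T_j$ be the time of the $j$th match, and let $G_j=D_{T_j}$. If there are fewer than $j$ matches, set $T_j=T$ and $G_j=0$. Put

$$
x_j=\mathbb E[G_1+\dots+G_j],\qquad x_0=0,\qquad y=\mathbb E[Y].
$$

At a match, submodularity of $f(\cdot,\phi)$ for any $\phi\in U^+$ containing $\psi_t$ shows that $f(\omega)$ grows by at least $D_t$. Since $\omega$ remains low,

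$$
x_k\le\mathrm{OPT}. \tag{4}
$$

The event $\{t\le T_j\}$ is determined by the first $t-1$ steps. Condition on those steps and suppose the event holds. The sampling rule makes the product of probability and gain the same for every state. There are at most $q$ states, and exactly one is a match. So the conditional expectation of $D_t$ is at most $q$ times that of $D_t\mathbf 1\{t\text{ is a match}\}$. Summing over $t$ gives

$$
\mathbb E[f(\psi_{T_j})]\le qx_j. \tag{5}
$$

If the $j$th match exists, then $\lambda(\psi_{T_j-1})\le G_j$, and hence

$$
Y\le B(\psi_{T_j-1})\le f(\psi_{T_j})+(k-1)G_j.
$$

If it does not exist, the same bound on $Y$ holds because $B(\psi_T)=f(\psi_T)$. Taking expectations and using (5),

$$
y\le qx_j+(k-1)(x_j-x_{j-1}).
$$

Equivalently,

$$
y-qx_j\le\frac{k-1}{k+q-1}\,(y-qx_{j-1}).
$$

Iterating over $j\in[k]$ and applying (4) gives $y\le\gamma_{q,k}\,\mathrm{OPT}$.

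By Markov's inequality, for $0<\delta\le1$ the best of $O(1/\delta)$ runs is a $(1+\delta)\gamma_{q,k}$-estimator. Since $\gamma_{q,k}\to c_q$ as $k\to\infty$, this gives ratio $c_q+\epsilon$ whenever $k$ exceeds a constant $k_0(q,\epsilon)$. For $k\le k_0$, recursion (1) computes $\mathrm{OPT}$ exactly in time $(nq)^{O(k_0)}$. $\Box$

### 5.2. Hardness of Estimation

We construct one reference instance and hide two different changes in it. A hidden set of items raises the optimum, as in Nemhauser and Wolsey (1978). A hidden realization lowers it.

**Theorem 5.** *For every $q\ge2$ and $1\le\gamma<c_q$, there are constants $M$ and $\delta>0$ such that every $\gamma$-estimator for product instances with $n=Mk$ needs at least $\mathrm e^{\delta k}/6$ queries.*

*Proof.* Choose $\epsilon\in(0,1/2)$ with $\gamma(1/c_q+\epsilon)<1-\epsilon$, and set

$$
M=\left\lceil\frac{2\ln(1/\epsilon)}{\epsilon}\right\rceil,
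\qquad
\delta=\min\left\{\frac{\epsilon^2}{2},\frac{2\epsilon^2}{M}\right\}.
$$

All instances below have $U^+=O^E$.

We use one observation to verify submodularity. Suppose $H(x,y)$ has continuous, nonnegative partial derivatives, each nonincreasing in both variables. For any partition $E=E_1\cup E_2$, the function

$$
S\mapsto H(|S\cap E_1|/k,\ |S\cap E_2|/k)
$$

is monotone and submodular, since each marginal is an integral of a partial derivative. Taking the minimum with a constant preserves both properties.

*The reference instance.* Let

$$
f_0(\psi)=\min\{1-\epsilon,\ 1-\mathrm e^{-|\psi|/k}\}.
$$

*Raising the optimum.* Let $R$ be a uniformly random set of $k$ items. Put $x=|\mathrm{dom}(\psi)\cap R|/k$ and $y=|\psi|/k-x$, and define

$$
f_R(\psi)=\min\{1-\epsilon,\ 1-\mathrm e^{-y}u(x)\},
\qquad
u(x)=\begin{cases}\mathrm e^{-x},&0\le x\le\epsilon,\\ \mathrm e^{-\epsilon}(1+\epsilon-x),&\epsilon\le x\le1.\end{cases}
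$$

The partial derivatives of $1-\mathrm e^{-y}u(x)$ are $\mathrm e^{-y-\min\{x,\epsilon\}}$ and $\mathrm e^{-y}u(x)$. By the observation, $f_R$ defines a product instance. Since $u(1)\le\epsilon$, selecting $R$ gives $\mathrm{OPT}=1-\epsilon$.

We have $u(x)\le\mathrm e^{-x}$, so $f_R\ge f_0$. Both functions equal $1-\epsilon$ when $|\psi|\ge k\ln(1/\epsilon)$. On a smaller query they can differ only if $x>\epsilon$, whereas $\mathbb E[x]=|\psi|/n\le\epsilon/2$. Hoeffding's inequality for sampling without replacement bounds the probability of a difference by $\mathrm e^{-\epsilon^2k/2}$.

*Lowering the optimum.* Let $z$ be uniform in $O^E$. Now put $x=|\psi\cap z|/k$ and $y=|\psi|/k-x$. Write

$$
s=x+y,\qquad\alpha=q(x-\epsilon),\qquad\beta=\frac{q(y+\epsilon)}{q-1},
$$

so that $s=\frac1q\alpha+\frac{q-1}q\beta$. Define $f_z(\psi)=\min\{1-\epsilon,H(x,y)\}$, where

$$
H(x,y)=\begin{cases}1-\mathrm e^{-s},&\alpha\le s,\\[2pt] 1-\frac1q\mathrm e^{-\alpha}-\frac{q-1}q\mathrm e^{-\beta},&\alpha\ge s.\end{cases}
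$$

The condition $\alpha\le s$ is equivalent to $s\le\beta$. On the boundary $\alpha=s=\beta$, so the two formulas and their gradients agree there. It follows that

$$
\partial_xH=\mathrm e^{-\max\{s,\alpha\}},
\qquad
\partial_yH=\mathrm e^{-\min\{s,\beta\}}.
$$

Both derivatives are positive and nonincreasing in $x$ and $y$. For a fixed $\phi$, apply the observation with $E_1$ the set of items on which $\phi$ agrees with $z$. This shows that $f_z$ defines a product instance. Under the realization $z$, every policy obtains at most

$$
H(1,0)=\frac{1-\mathrm e^{-q(1-\epsilon)}}q+\frac{q-1}q\left(1-\mathrm e^{-q\epsilon/(q-1)}\right)\le\frac1{c_q}+\epsilon.
$$

A query can distinguish $f_z$ from $f_0$ only if $|\psi\cap z|>|\psi|/q+\epsilon k$. The count on the left is binomial with mean $|\psi|/q$, and $|\psi|\le Mk$. Hoeffding's inequality bounds this probability by $\mathrm e^{-2\epsilon^2k/M}$.

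*Comparing the two.* For a $\gamma$-estimator, the event $v\ge1-\epsilon$ has probability at least $2/3$ on $f_R$ and at most $1/3$ on $f_z$. Comparing each with $f_0$ through Lemma 3 gives $2Q\,\mathrm e^{-\delta k}\ge1/3$. $\Box$

### 5.3. Applications

We consider two applications from Tang (2022). The proofs are in the appendix.

**Stochastic Maximum $k$-Cover.** Each item has at most $q$ listed subsets of a universe, and its state determines which one it covers. States are independent, and the utility is the size of the union. This is a product instance, so Theorem 4 applies. Since $c_q=q+q/(\mathrm e^q-1)$, the next result shows that an explicit description of $f$ helps little.

**Proposition 1.** *Fix $\epsilon>0$. For $q\ge3$, it is NP-hard to estimate $\mathrm{OPT}$ for stochastic maximum $k$-cover within $q-1-\epsilon$. Under the Unique Games Conjecture, it is NP-hard within $q-\epsilon$ for every $q\ge2$.*

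**Pool-based Active Learning.** Here $f(\psi)$ is the prior mass of the hypotheses inconsistent with the labels in $\psi$. The support is generally not a product, but this utility has enough structure to avoid the bounds of Theorem 3.

**Proposition 2.** *Pool-based active learning has a deterministic $2$-estimator with $O(nqk)$ queries, for any number of labels.*

## 6. Conclusion

Worst-case submodularity makes it easy to act nearly optimally, yet the resulting guarantee can be very hard to estimate. Up to logarithmic factors, the best estimation ratio is $\sqrt k$ with two states and $k$ with three or more. For product instances the threshold is exactly $q/(1-\mathrm e^{-q})$. With two states and $n>k$, our bounds still differ by a factor $O(\sqrt{\log n})$. Closing this gap, and finding the thresholds for matroids and $p$-systems, are left open.

## Appendix. Missing Proofs

### A.1. Proof of Proposition 1

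Given a $q$-uniform hypergraph, create one item for each edge. Its states are the vertices of that edge, and in each state it covers just that vertex. Set $k=n$. Then $\mathrm{OPT}$ is the smallest number of distinct vertices obtained by choosing one vertex from each edge, which is the minimum size of a vertex cover.

This size is NP-hard to approximate within $q-1-\epsilon$ for $q\ge3$ (Dinur et al. 2005). Under the Unique Games Conjecture it is NP-hard within $q-\epsilon$ for $q\ge2$ (Khot and Regev 2008). Both results come from gap reductions, so they apply to estimating the optimal value. $\Box$

### A.2. Proof of Proposition 2

The utility is worst-case monotone, and it is worst-case submodular by Proposition 1 of Tang (2022). Simulate $\pi^g$ for $k$ steps, always answering with a label of largest remaining mass. Let $\psi_k$ be the result, and let $F=f(\psi_k)$. Output $v=\min\{2F,1\}$.

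Each step gains at least $\lambda(\psi_k)$, so Lemma 1 gives $\mathrm{OPT}\le B(\psi_k)\le2F$. Also $\mathrm{OPT}\le1$, so $\mathrm{OPT}\le v$.

Under any realization, $\pi^g$ either follows the simulated run and obtains $F$, or receives a different label at some step. At the first such step, the label received has mass at most that of the simulated label, and hence at most $1/2$. The utility is then at least $1/2$. Therefore

$$
\mathrm{OPT}\ge f_{wc}(\pi^g)\ge\min\{F,1/2\}=v/2. \qquad\Box
$$
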